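# A SHORT PROOF OF THE HINTERMÜLLER–LANGER DISTANCE ESTIMATE FOR SUBSPACE CORRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential and parallel subspace correction, with two subspaces and exact subspace minimization, is considered for a coercive finite-dimensional energy that is the sum of a least-squares term and a finite convex term. The discrete $L^1$-$L^2$-TV model is of this type. Hintermüller and Langer bounded the distance from an accumulation point of the iterates to a global minimizer in terms of a minimal Lagrange multiplier. A short, self-contained proof of their estimate is given, in which the multiplier is obtained directly at the accumulation point. For an injective least-squares operator the proof halves their bound, and the resulting constant is optimal over the class. Without injectivity the constant may depend on the accumulation point, as in the original theorem, and an example shows that this is unavoidable.

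**Key words.** subspace correction, domain decomposition, total variation minimization, convex optimization, optimal value function, error estimate

**AMS subject classifications.** 65K10, 49M27, 90C25, 68U10

## 1. Introduction.

A subspace correction method replaces one large minimization problem by a succession of smaller ones, each posed on a translate of a subspace. For a smooth convex energy, a point that is optimal along each member of a spanning family of subspaces is a global minimizer. For non-smooth and non-additive energies this implication fails. The standard example in image processing is regularization by the total variation (TV) [15].

Decomposition methods for TV minimization with monotonically decreasing energy were developed in [3, 4], and an a posteriori test for the optimality of their limits in [2]. Counterexamples show that such limits need not be minimizers [2, 11, 12]. Convergence can be recovered by decomposing a dual problem [1, 6, 10], and sufficient conditions for general composite quadratic energies are given in [13]. For the primal methods one is left with the question of how far from a minimizer the iteration can end.

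Hintermüller and Langer addressed this question, in the discrete setting, in Theorem 4.10 of their report [7]; see also [8, 9]. Their proof first characterizes the subdifferential of the energy by Fenchel duality (Proposition 4.5, Corollary 4.6 and Appendix A). It then bounds the multipliers of the subproblems (Corollary 4.7) and the components of the iterates (Proposition 2.4), and establishes the optimality of the limiting components (Proposition 4.8). A multiplier rule, the closedness of the subdifferential and an expansion with directional derivatives complete the argument. All numbering and comparisons below refer to the report [7]; the texts of [8, 9] were not available to us.

In the present paper we prove the same theorem without any of these auxiliary results. We consider the optimal value $F_i(u)$ of the $i$th subproblem as a function of the point $u$ at which it is posed. This convex function lies below the energy and is constant along the $i$th subspace. Descent forces it to touch the energy at every accumulation point, and any subgradient of $F_i$ there is a multiplier. Consequently no sequence of multipliers or of components has to be controlled, and the structure of the total variation plays no role. As in the proofs of [7], the components of each iterate are understood to lie in their subspaces; see Remark 2.1.

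The ingredients are classical, and our contribution is the shorter route through them. The descent argument is that of [7, Proposition 2.2]. Blockwise optimality of accumulation points is a familiar theme in coordinate descent [5, 16]. The view of multipliers as subgradients of an optimal value function is found in [14, Section 29]. Our last step is the usual strong monotonicity of the subdifferential, which we prove directly.

Section 2 describes the problem and the algorithms, and Section 3 recalls the two elementary facts that we need. Section 4 contains the theorem and its entire proof. The examples in Section 5 concern only the sharpness of the statement.

## 2. Problem Statement.

Let $\mathcal H$ be a finite-dimensional real Hilbert space. We consider

$$\min_{u\in\mathcal H}\; J(u):=\alpha\|Tu-g\|^2+P(u), \tag{2.1}$$

where $\alpha>0$, $g\in\mathcal H$, $T:\mathcal H\to\mathcal H$ is linear, and $P:\mathcal H\to\mathbb R$ is convex. Throughout, $J$ is assumed to be coercive, i.e., its sublevel sets are bounded.

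The energy in [7, (4.1)] is the special case in which $\mathcal H=\ell^2(\Omega)$ for a finite grid $\Omega$, $(\alpha,T,g)=(\alpha_2,T_2,g_2)$, and

$$P(u)=\alpha_1\|T_1u-g_1\|_{\ell^1(\Omega)}+\varphi(|\nabla u|)(\Omega).$$

Here $\alpha_1\ge0$, $T_1$ is linear, and $\varphi:\mathbb R\to\mathbb R$ is convex and nondecreasing on $\mathbb R^+$. The choice $\varphi(t)=t$ gives the $L^1$-$L^2$-TV model.

### 2.1. Subspace Correction Approach.

Let $V_1,V_2$ be subspaces with $\mathcal H=V_1+V_2$, where the sum need not be direct, and let $u^{(0)}\in\mathcal H$. The sequential algorithm is

$$\xi_1^{(n+1)}\in\operatorname*{arg\,min}_{u^{(n)}+V_1}J,\qquad \xi_2^{(n+1)}\in\operatorname*{arg\,min}_{\xi_1^{(n+1)}+V_2}J,\qquad u^{(n+1)}=\xi_2^{(n+1)}, \tag{2.2}$$

and the parallel algorithm is

$$\xi_i^{(n+1)}\in\operatorname*{arg\,min}_{u^{(n)}+V_i}J\quad(i=1,2),\qquad u^{(n+1)}=\tfrac12\big(\xi_1^{(n+1)}+\xi_2^{(n+1)}\big). \tag{2.3}$$

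If a subproblem has several solutions, any of them may be selected.

**Remark 2.1.** These are the algorithms (2.2) and (2.3) of [7], written without components. There one splits $u^{(n)}=\tilde u_1^{(n)}+\tilde u_2^{(n)}$ with $\tilde u_i^{(n)}\in V_i$, and computes $u_i^{(n+1)}\in V_i$ by minimizing with the other component frozen. Freezing one component of a point and letting the other range over $V_i$ means minimizing over the translate of $V_i$ through that point. Thus $\xi_1^{(n+1)}=u_1^{(n+1)}+\tilde u_2^{(n)}$, while $\xi_2^{(n+1)}$ is $u_1^{(n+1)}+u_2^{(n+1)}$ in the sequential case and $\tilde u_1^{(n)}+u_2^{(n+1)}$ in the parallel case.

In [7] the splitting is $\tilde u_i^{(n)}=\chi_iu^{(n)}$, with $\chi_1+\chi_2=1$ and $\chi_i\in V_i$. The inclusion $\tilde u_i^{(n)}\in V_i$ is then automatic for overlapping and non-overlapping domain decompositions. For other subspaces it is used tacitly in [7], beginning with the proof of Proposition 2.2. Example 5.3 shows that the theorem fails without it.

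## 3. Notations and Basic Definitions.

We write $V_i^\perp$ for the orthogonal complement of $V_i$, which is $V_i^c$ in [7]. The subdifferential of a convex function $F:\mathcal H\to\mathbb R$ at $u$ is the closed set

$$\partial F(u)=\{\eta\in\mathcal H:\ F(u)+\langle\eta,v\rangle\le F(u+v)\ \text{ for all }v\in\mathcal H\}.$$

The only result that we quote is the following [14, Corollary 10.1.1 and Theorem 23.4]: *a finite convex function on $\mathcal H$ is continuous and has a subgradient at every point.* In particular $J$ is continuous, so by coercivity all minima in (2.1)–(2.3) are attained.

Expanding the square in (2.1) and using the convexity of $P$ gives, for $a,b\in\mathcal H$ and $t\in[0,1]$,

$$J((1-t)a+tb)\le(1-t)J(a)+tJ(b)-\alpha t(1-t)\|T(a-b)\|^2. \tag{3.1}$$

## 4. A Convergence Estimate.

**Theorem 4.1.** *Under the assumptions of Section 2, let $u^*$ be a minimizer of $J$ and let $(u^{(n)})_n$ be generated by (2.2) or (2.3). Then $J(u^{(n)})$ is nonincreasing and $(u^{(n)})_n$ is bounded. Every accumulation point $u^{(\infty)}$ has the following properties.*

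*(i) Both sets $\partial J(u^{(\infty)})\cap V_i^\perp$, $i=1,2$, are nonempty, and their union has an element $\hat\eta$ of least norm.*

*(ii) Either $u^{(\infty)}$ minimizes $J$, or there is an $\varepsilon>0$ such that*

$$\|u^{(\infty)}-u^*\|\le\frac{\|\hat\eta\|}{\varepsilon}. \tag{4.1}$$

*In the latter case one may take $\varepsilon=(J(u^{(\infty)})-J(u^*))/\beta^2$ for any $\beta\ge\|u^{(\infty)}-u^*\|$, for instance the diameter of $\{J\le J(u^{(0)})\}$.*

*(iii) If $T^*T$ is positive definite with smallest eigenvalue $\sigma$, then (4.1) holds with $\varepsilon=2\alpha\sigma$.*

This contains [7, Theorem 4.10]. The constant in (ii) is the one produced by the proof given there, and (iii) is stated there with $\varepsilon=\alpha\sigma$.

*Proof.* In both algorithms we have

$$J(\xi_i^{(n+1)})\le J(u^{(n)})\quad(i=1,2),\qquad 2J(u^{(n+1)})\le J(\xi_1^{(n+1)})+J(\xi_2^{(n+1)}).$$

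The second inequality follows from $J(\xi_2^{(n+1)})\le J(\xi_1^{(n+1)})$ for (2.2), and from convexity for (2.3). Hence $J(u^{(n)})$ is nonincreasing, the iterates are bounded by coercivity, and $J(u^{(n)})\to J(u^{(\infty)})$ by continuity. The same inequalities place $J(\xi_i^{(n+1)})$ between $2J(u^{(n+1)})-J(u^{(n)})$ and $J(u^{(n)})$, so

$$J(\xi_i^{(n)})\to J(u^{(\infty)}),\qquad i=1,2. \tag{4.2}$$

(i) Define

$$F_i(u):=\min_{v\in V_i}J(u+v).$$

This function is finite, satisfies $F_i\le J$, and is constant on each translate of $V_i$. It is convex, because a convex combination of minimizers over $a+V_i$ and $b+V_i$ is admissible for the same combination of $a$ and $b$.

By construction $F_i(u^{(n)})=J(\xi_i^{(n+1)})$, except for $i=2$ in (2.2), where $F_2(u^{(n)})=J(\xi_2^{(n)})$ for $n\ge1$. So (4.2) and the continuity of $F_i$ give $F_i(u^{(\infty)})=J(u^{(\infty)})$. Any $\eta\in\partial F_i(u^{(\infty)})$ therefore satisfies

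$$J(u^{(\infty)})+\langle\eta,v\rangle\le F_i(u^{(\infty)}+v)\le J(u^{(\infty)}+v)\qquad\text{for all }v\in\mathcal H.$$

The outer terms show that $\eta\in\partial J(u^{(\infty)})$. For $v\in V_i$ the middle term equals $J(u^{(\infty)})$, so $\langle\eta,v\rangle\le0$ on the subspace $V_i$, i.e., $\eta\in V_i^\perp$. Both sets in (i) are thus nonempty. They are closed, so $\hat\eta$ exists.

(ii) Put $s=u^{(\infty)}-u^*$ and $\rho=J(u^{(\infty)})-J(u^*)$. Since $\hat\eta\in\partial J(u^{(\infty)})$, we have $\rho\le\langle\hat\eta,s\rangle\le\beta\|\hat\eta\|$. If $\rho=0$, then $u^{(\infty)}$ is a minimizer. Otherwise $\beta>0$, and $\varepsilon=\rho/\beta^2$ satisfies $\varepsilon\|s\|\le\rho/\beta\le\|\hat\eta\|$.

(iii) Let $0<t<1$. Using first $\hat\eta\in\partial J(u^{(\infty)})$ and the minimality of $u^*$, and then (3.1) twice, we get

$$\begin{aligned}J(u^{(\infty)})-t\langle\hat\eta,s\rangle+J(u^*)&\le J(u^{(\infty)}-ts)+J(u^*+ts)\\&\le J(u^{(\infty)})+J(u^*)-2\alpha t(1-t)\|Ts\|^2.\end{aligned}$$

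Thus $2\alpha(1-t)\|Ts\|^2\le\langle\hat\eta,s\rangle$. Letting $t\to0$ yields $2\alpha\sigma\|s\|^2\le\|\hat\eta\|\,\|s\|$, which proves (iii). ∎

The optimality test of [7, Corollary 4.11] needs only (4.2).

**Corollary 4.2.** *In the setting of Theorem 4.1, let the multipliers $\eta_i^{(n)}$ satisfy $-\eta_i^{(n)}\in\partial J(\xi_i^{(n)})$. If $\liminf_n\|\eta_i^{(n)}\|=0$ for some $i\in\{1,2\}$, then every accumulation point of $(u^{(n)})_n$ minimizes $J$.*

*Proof.* We have $J(\xi_i^{(n)})-J(u^*)\le\|\eta_i^{(n)}\|\,\|\xi_i^{(n)}-u^*\|$, and $\xi_i^{(n)}$ lies in the bounded set $\{J\le J(u^{(0)})\}$. By (4.2), $J(u^{(\infty)})\le J(u^*)$. ∎

## 5. Application to Total Variation Minimization.

The following examples are instances of the $L^1$-$L^2$-TV model on $\Omega=\{1,\dots,N\}$ with unit mesh size. Thus $\mathcal H=\mathbb R^N$ and $|\nabla u|(\Omega)=\sum_{k<N}|u(k+1)-u(k)|$. In the first two examples, $V_i$ consists of the functions supported in $\Omega_i$, where $\Omega_1=\{1\}$ and $\Omega_2=\{2,\dots,N\}$.

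**Example 5.1** (the factor 2 in (iii) is optimal). We let the iteration stall at a constant image, in the spirit of the counterexamples in [11, 12]. Let $N\ge2$ and $J(u)=\frac12\|u\|^2+|\nabla u|(\Omega)$, so that $u^*=0$ and $2\alpha\sigma=1$. Set

$$\bar u=\frac1N\,1_\Omega,\qquad \eta_1=\frac1{N-1}\,1_{\Omega_2},\qquad \eta_2=1_{\Omega_1}.$$

The numbers $\langle\bar u,v\rangle$ and $\langle\eta_i,v\rangle$ are averages of values of $v$, so they differ by at most $\max v-\min v\le|\nabla v|(\Omega)$. Hence

$$J(\bar u+v)-J(\bar u)=\langle\bar u,v\rangle+|\nabla v|(\Omega)+\tfrac12\|v\|^2\ge\langle\eta_i,v\rangle+\tfrac12\|v\|^2.$$

It follows that $\eta_i\in\partial J(\bar u)\cap V_i^\perp$ and that $\bar u$ is the unique minimizer of $J$ on $\bar u+V_i$. Both algorithms, started at $\bar u$, remain there. Since $\|\bar u-u^*\|=N^{-1/2}$ and $\|\hat\eta\|\le(N-1)^{-1/2}$, inequality (4.1) requires $\varepsilon\le2\alpha\sigma\sqrt{N/(N-1)}$. So the factor 2 cannot be replaced by a larger number independent of $N$.

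**Example 5.2** (the constant in (ii) cannot be uniform). Let $N=3$ and

$$J(x,y,z)=\tfrac12(x^2+y^2)+|z-2|+|y-x|+|z-y|.$$

For $|p|\le1$, the smooth convex function $\frac12(x^2+y^2)+(2-z)+p(y-x)+(z-y)$ lies below $J$ and agrees with it at $(a,a,b)$ whenever $a\le b\le2$. At such points, therefore,

$$(a-p,\ a+p-1,\ 0)\in\partial J(a,a,b).$$

Taking $a=p=\frac12$ shows that $u^*=(\frac12,\frac12,1)$ is a minimizer.

Now let $\frac12<a\le1$ and $u_a=(a,a,2)$. The choices $p=a$ and $p=1-a$ give the subgradients $(0,2a-1,0)\in V_1^\perp$ and $(2a-1,0,0)\in V_2^\perp$ at $u_a$. Hence the constant sequence $u^{(n)}=u_a$ is a possible run of either algorithm. Its limit is not a minimizer, since $J(u_a)-J(u^*)=(a-\frac12)^2$. As $\|u_a-u^*\|\ge1$, inequality (4.1) requires $\varepsilon\le2a-1$, which tends to $0$ as $a\downarrow\frac12$. Thus $\varepsilon$ cannot in general be chosen in terms of $J$, $V_1$, $V_2$ and $u^*$ alone.

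**Example 5.3** (the components must lie in their subspaces). Let $N=2$ and

$$J(x,y)=\tfrac12\big(x^2+(y-4)^2\big)+|y-x|,\qquad V_1=\mathbb R(1,1),\qquad V_2=\mathbb R(0,1).$$

The weights $\chi_1=(1,1)$ and $\chi_2=0$ satisfy $\chi_i\in V_i$, but $\chi_1u$ need not belong to $V_1$. Run the parallel formulas of [7] with $\tilde u_1^{(n)}=u^{(n)}$, $\tilde u_2^{(n)}=0$ and $u^{(0)}=0$. If $u^{(n)}$ has first coordinate $x_n\le3$, then $u_1^{(n+1)}=(2,2)$ and $u^{(n)}+u_2^{(n+1)}=(x_n,3)$, so $u^{(n+1)}=(1+\frac{x_n}2,\frac52)$. The iterates converge to $(2,\frac52)$, where the only subgradient of $J$ is $(1,-\frac12)$. It is orthogonal to neither subspace, so $\hat\eta$ does not exist. The convention in Remark 2.1 is therefore needed already to state the theorem.

## 6. Conclusion.

For two subspaces and exact subspace minimization in finite dimensions, the estimate of [7] follows from the fact that the optimal value functions of the subproblems touch the energy at every accumulation point. The argument covers every coercive energy of the form (2.1), and for injective $T$ it gives the optimal constant $2\alpha\sigma$. It relies on the continuity of finite convex functions and, like the original theorem, makes no claim about the undiscretized problem.

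## REFERENCES

[1] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang, *Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation*, SIAM J. Imaging Sci., 8 (2015), pp. 564–591.

[2] M. Fornasier, Y. Kim, A. Langer, and C.-B. Schönlieb, *Wavelet decomposition method for $L_2$/TV-image deblurring*, SIAM J. Imaging Sci., 5 (2012), pp. 857–885.

[3] M. Fornasier, A. Langer, and C.-B. Schönlieb, *A convergent overlapping domain decomposition method for total variation minimization*, Numer. Math., 116 (2010), pp. 645–685.

[4] M. Fornasier and C.-B. Schönlieb, *Subspace correction methods for total variation and $\ell_1$-minimization*, SIAM J. Numer. Anal., 47 (2009), pp. 3397–3428.

[5] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss–Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

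[6] S. Hilb and A. Langer, *A general decomposition method for a convex problem related to total variation minimization*, SMAI J. Comput. Math., 11 (2025), pp. 693–726.

[7] M. Hintermüller and A. Langer, *Subspace correction methods for a class of non-smooth and non-additive convex variational problems in image processing*, SFB-Report No. 2012-021, Graz, October 2012.

[8] M. Hintermüller and A. Langer, *Subspace correction methods for a class of nonsmooth and nonadditive convex variational problems with mixed $L^1/L^2$ data-fidelity in image processing*, SIAM J. Imaging Sci., 6 (2013), pp. 2134–2173.

[9] M. Hintermüller and A. Langer, *Surrogate functional based subspace correction methods for image processing*, in Domain Decomposition Methods in Science and Engineering XXI, Springer, 2014.

[10] M. Hintermüller and A. Langer, *Non-overlapping domain decomposition methods for dual total variation based image denoising*, J. Sci. Comput., 62 (2015), pp. 456–481.

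[11] A. Langer, *Domain decomposition for non-smooth (in particular TV) minimization*, in Handbook of Mathematical Models and Algorithms in Computer Vision and Imaging, Springer, 2021.

[12] C.-O. Lee and C. Nam, *Primal domain decomposition methods for the total variation minimization, based on dual decomposition*, SIAM J. Sci. Comput., 39 (2017), pp. B403–B423.

[13] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, preprint, arXiv:2612.49630.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D, 60 (1992), pp. 259–268.

[16] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., 109 (2001), pp. 475–494.
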